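# Publishing Skewed Sensitive Microdata with Minimum Suppression under Symmetric Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A table in which one sensitive value fills more than a $1/l$ fraction of the records has no $l$-diverse version. The *$l$-dichotomy problem* of Xu, Wang, Fu and Wong asks how few records must be suppressed to remove this skew and also hide which value caused it. Their solution, R-suppression, was claimed to be private and to have the least expected suppression within one family of two-step algorithms.

We determine the optimum over *all* suppression algorithms. Privacy is required under every prior that treats the names of the sensitive values symmetrically and in which a record's public attributes depend only on its sensitive value. Our algorithm, C-suppression, publishes a frequency vector given in closed form. On every table and in every run, this vector dominates the sorted output of every other solution. The result extends to hiding all overly frequent values and to priors of bounded bias.

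Against an algorithm designed for one known symmetric prior, C-suppression is still optimal for $l=2$. For every $l$ we find the exact worst-case ratio, which is below $(l+1)/2$. We also show that R-suppression violates the privacy requirement under every prior that allows certain tables, including a Zipf table from its original evaluation.

## 1 Introduction

Consider a table $T$ of $n$ records, each with public attributes QI and one sensitive attribute SA. The $l$-diversity principle [2] limits to $1/l$ the share of any SA value in an anonymity group. It can be met only if $T$ is *$l$-eligible*, meaning that no SA value occurs more than $n/l$ times [3].

For other tables, Xu, Wang, Fu and Wong [1] proposed to publish an eligible subset $T_P$. They observed that the choice of $T_P$ can betray the most frequent value $S_1$ of $T$. Their *$l$-dichotomy* requirement therefore also bounds by $1/l$ the posterior probability that any given value is $S_1$.

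### 1.1 Motivations

The main theorem of [1] says that R-suppression is best among algorithms that first lower $S_1$ to a random level and then continue deterministically. Three questions remain.

- *Other algorithms.* The theorem does not cover algorithms outside this family. The general lower bound of [1] comes from an algorithm that is not private.
- *The prior.* A posterior is defined only relative to a prior, and [1] specifies no prior on tables.
- *Other frequent values.* Up to $l-1$ values may occur more than $n/l$ times, but only $S_1$ is protected.

### 1.2 Profile Attacks

The *profile* of a table is its sorted list of frequencies, without the names of the values. An adversary may know a good deal about the profile, for instance that it follows Zipf's law, and still have no idea which value is $S_1$.

**Example 1** Let $l=3$ and let the profile be $(10,4,2,1,1)$, as in [1]. R-suppression may publish the frequencies $(3,3,2,1,1)$ [1, Example 4]. An adversary who knows the profile sees that the two values published three times must be the two most frequent values of $T$. One of them is $S_1$ with probability at least $1/2$. ■

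Section 3 shows that R-suppression also fails against adversaries who do not know the profile.

### 1.3 Contributions

Let $F_1\ge\dots\ge F_m$ be the profile. A prior is *symmetric* if, given the profile, all ways of naming the values are equally likely. Our privacy guarantees assume throughout that QI values are drawn independently, each depending only on its record's SA value.

- **The exact optimum** (Theorems 2 and 3). Form the vector
$$(F_2,\dots,F_l,\;F_l,\;F_{l+1},\dots,F_m)$$
and cap it at the highest level that makes it eligible. C-suppression publishes exactly these frequencies and satisfies $l$-dichotomy under every symmetric prior. No algorithm with this guarantee ever publishes more in any sorted coordinate.
- **Stronger requirements** (Theorems 2 and 3, Corollary 2). There is a similar closed form for any feasible bounds on the posterior that a value is among the $k$ most frequent, for all $k$ at once. This also gives the optimum for priors of bounded bias.
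- **A single known prior** (Theorems 4 and 5). Designing for one prior lowers the expected suppression by at most an explicit factor $\alpha_l<(l+1)/2$. This factor is attained, and $\alpha_2=1$. For an explicitly listed prior, the exact optimum is computable in polynomial time for fixed $l$. It is NP-hard when $l$ is part of the input and the prior need not be symmetric.
- **A correction** (Theorem 1). For each $l\ge2$ there is a profile such that R-suppression violates $l$-dichotomy under every prior that allows this profile.

C-suppression may remove more records than R-suppression. Theorem 3 shows that this is necessary for privacy under all symmetric priors. Section 6 applies the results to sampled tables and Zipf distributions.

### 1.4 Related Work

The closest work is [1]. We take from it the problem, the idea of giving $S_1$ a random rank among the first $l$, and the operation of cutting down the highest frequencies. Our algorithm differs in that it moves the other values too, so the published profile does not depend on the random choice. We know of no later improvement of the bounds in [1].

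Attacks that use knowledge of the algorithm were studied in [4][5][6][7]. Like transparent anonymization [6], we compute posteriors from the probability that the algorithm produces the observed output. Those works protect the SA values of individuals when records are grouped. Our secret is a property of the whole table, and our only operation is deletion.

Requiring privacy for a class of priors is the approach of Pufferfish [8]. Global properties of data are protected by noise in [9] and by quantization in [10]. Those works use other measures of privacy and distortion, and they do not require an eligible subset as output. The aim of finding one mechanism that is optimal for many priors and losses comes from [11], in differential privacy.

Our tools are classical: Hall's theorem and the Birkhoff–von Neumann theorem [12], systematic sampling [13], and the Efron–Stein inequality [14]. The linear program in Section 5.3 is a form of multimarginal optimal transport. Hardness for other costs in that setting is shown in [15].

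## 2 Problem Statement

SA has $m$ possible values, $2\le l\le m$, and QI has a finite domain. An *input* is a multiset $T$ of $n$ records with a *ranking* $S_1,\dots,S_m$ of the values by their frequencies $F_1\ge\dots\ge F_m\ge0$. The publisher breaks ties at random and keeps the ranking secret. A value $S_i$ is *violating* if $F_i>n/l$, and an input or profile is violating if $S_1$ is. An *algorithm* is any randomized map from violating inputs to subsets $T_P\subseteq T$.

For a vector $y$ of nonnegative integers, let $|y|=\sum_i y_i$. We call $y$ *eligible* if $l\max_i y_i\le|y|$. Inequalities and minima of vectors are taken coordinatewise.

**Table 1. Notations**

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Numbers of records and of SA values |
| $S_i,\ F_i$ | The value of rank $i$ in $T$, and its frequency |
| $y$ | The histogram of SA in $T_P$ |
| $\rho_k$ | Bound on the posterior of having rank at most $k$ |
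| $G,\ Y$ | Target frequencies before and after trimming |
| $X$ | Number of records suppressed by C-suppression |

**Adversary Knowledge** As in [1], the adversary knows the algorithm, $n$, and the fact that $T$ is violating, and observes $T_P$. All other beliefs are described by a *prior* on violating inputs of size $n$. A prior is *symmetric* if, given the profile, the ranking is uniform on the $m!$ orderings. The distribution of the profile is unrestricted. For example, the uniform distribution on violating histograms is symmetric.

We assume that, given the profile and ranking, the QI values are drawn independently, each from a law that depends only on the record's SA value. Thus QI may be correlated with SA. This assumption is used only to prove that algorithms are private.

**Definition 1 ($l$-Dichotomy [1])** An algorithm satisfies *$l$-dichotomy under a prior* if every output of positive probability satisfies:

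- *P-Eligibility*: its histogram is eligible.
- *S-Ambiguity*: $\Pr(S_1=v\mid T_P)\le1/l$ for every value $v$. ■

We solve a more general problem, one profile at a time.

**Definition 2 ($\rho$-Safety)** A *policy* is a sequence $0=\rho_0\le\rho_1\le\dots\le\rho_m=1$. An algorithm is *$\rho$-safe at $F$* if, under every symmetric prior concentrated on the profile $F$, its outputs are eligible and
$$\Pr\big(v\in\{S_1,\dots,S_k\}\mid T_P\big)\le\rho_k\qquad\text{for all }v,k.$$
The policy is *feasible* if $\rho_k\ge k/m$ for all $k$. ■

Summing over $v$ shows that feasibility is necessary. Theorem 2 will show that it is sufficient.

The *basic policy* has $\rho_1=1/l$ and $\rho_k=1$ for $k\ge2$. An algorithm satisfies $l$-dichotomy under all symmetric priors exactly when it is safe for the basic policy at every violating profile. Indeed, a symmetric prior remains symmetric after conditioning on the profile, and a posterior given $T_P$ is an average of posteriors given $T_P$ and the profile.

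Similarly, suppose $F$ has $\kappa$ violating values. The *full policy* has $\rho_k=1/l$ for $1\le k\le\kappa$ and $\rho_k=1$ for $k>\kappa$. It bounds by $1/l$ the posterior that any given value is violating. It is feasible exactly when $m\ge\kappa l$.

**Property 1**

1. An upper bound on the posterior of an event given every $T_P$ with histogram $y$ also holds given $y$, by averaging.
2. Suppose an algorithm chooses $y$ without reading QI, and then keeps uniformly random records of each value. Then the ranking has the same posterior given $T_P$ as given $y$. This is because the law of $T_P$ given the profile, the ranking and $y$ depends only on $y$.

## 3 Earlier Suppression Methods

### 3.1 Trimming

The D-suppression of [1] repeatedly removes a record of a currently most frequent value. We use it in the following form. For a vector $g$ of nonnegative integers, let $c$ be the largest integer in $[0,\max_i g_i]$ with $\sum_i\min(g_i,c)\ge lc$. Define
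$$\operatorname{trim}(g)_i=\min(g_i,c).$$

**Lemma 1 (Trimming)**

1. $\operatorname{trim}(g)$ is eligible, and every eligible $z\le g$ satisfies $z\le\operatorname{trim}(g)$.
2. Lowering one entry of $g$ by one lowers $|\operatorname{trim}(g)|$ by an amount in $[0,l]$. ■

*Proof:* (1) Eligibility follows from the choice of $c$. For an eligible $z\le g$, put $c'=\max_i z_i$. Then $\sum_i\min(g_i,c')\ge|z|\ge lc'$. Hence $c'\le c$ and $z\le\operatorname{trim}(g)$.

(2) Let $g'$ be the lowered vector. By (1), $\operatorname{trim}(g')\le\operatorname{trim}(g)$. The vector $z=\min(\operatorname{trim}(g),g')$ has size at least $|\operatorname{trim}(g)|-1$. If it is eligible, (1) finishes the proof. Otherwise its maximum $c'$ occurs at most $l-1$ times. Lowering those entries by one leaves size at least $|\operatorname{trim}(g)|-l\ge l(c'-1)$. The result is eligible, and (1) applies. □

### 3.2 R-suppression

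R-suppression [1] has two steps. STEP-1 chooses $h$ uniformly from $\{1,\dots,l\}$ and lowers $S_1$ to a uniform integer level in $[F_{h+1},F_h]$. STEP-2 runs D-suppression until two conditions first hold together: the table is eligible, and its $l$-th largest frequency plus the number of suppressed records exceeds $n/l$.

The privacy proof in [1, Lemma 1] treats all possible outputs as equally likely. They need not be, and no prior of full support repairs the argument in general.

**Theorem 1 (Failure of R-suppression)** Let $m>l$ and let $F$ satisfy

- (a) $F_2\ge F_3+2$ and $F_l>F_{l+1}$;
- (b) $l(F_2+2)\le n-F_1+F_2$;
- (c) $F_1-F_2+F_l-3>n/l$;
- (d) $F_1-F_2\ne F_2-F_3$.

Then R-suppression violates S-Ambiguity under every prior, symmetric or not, that gives $F$ positive probability. ■

We prove this in the Appendix. Such profiles exist for every $l\ge2$. Take $F_1=27$ and $F_2=4$, followed by $l-2$ twos and $6l$ ones, so that $n=27+8l$. Section 6.2 gives a Zipf example.

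## 4 Cascading Suppression

In R-suppression the published profile depends on the rank given to $S_1$, and this dependence leaks information. We fix the published profile first and randomize only which value takes which position.

### 4.1 C-suppression

For a feasible policy and $1\le i\le m$, define
$$r_i=\max_{k:\ \rho_k<1}\big\lceil k+i(1-\rho_k)\big\rceil,\qquad G_i=F_{r_i},\qquad Y=\operatorname{trim}(G).\tag{1}$$
The $r_i$ are nondecreasing, and $k=0$ gives $r_i\ge i$. Feasibility gives $k+i(1-\rho_k)\le k+m-m\rho_k\le m$, so $r_i\le m$.

For the full policy, $r_i=\max(i,\ i+\kappa-\lfloor i/l\rfloor)$. For the basic policy, $r_i=i+1$ if $i<l$ and $r_i=i$ otherwise, so
$$G=(F_2,\dots,F_l,\;F_l,\;F_{l+1},\dots,F_m).\tag{2}$$

**Lemma 2 (Placement)** For every feasible policy there is a random permutation $\sigma$ of $\{1,\dots,m\}$ such that $\sigma(i)\le r_i$ always and $\Pr(\sigma(i)\le k)\le\rho_k$ for all $i,k$. For rational $\rho$, its distribution can be computed in polynomial time. ■

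The general case is proved in the Appendix. For the basic policy, choose $h$ uniformly from $\{1,\dots,l\}$ and set
$$\sigma(i)=i+1\ \ (i<h),\qquad\sigma(h)=1,\qquad\sigma(i)=i\ \ (i>h).$$
Before trimming, $S_1$ then drops to the level $G_h$, and each of $S_{h+1},\dots,S_{l-1}$ drops to the frequency of the next value. This cascade gives the algorithm its name.

> **C-suppression**
>
> Input: a violating table with its ranking, and a feasible policy.
>
> STEP-1: Compute $Y$ by (1).
>
> STEP-2: Draw $\sigma$ as in Lemma 2. For each $i$, publish $Y_i$ uniformly random records of the value $S_{\sigma(i)}$.

**Figure 1 C-suppression**

There are enough records for STEP-2, since $Y_i\le F_{r_i}\le F_{\sigma(i)}$.

**Example 2** In Example 1, $G=(4,2,2,1,1)$ and $Y=(3,2,2,1,1)$. The values $S_1,\dots,S_5$ keep $(3,2,2,1,1)$ records if $h=1$, and $(2,3,2,1,1)$ records otherwise. Under a symmetric prior on this profile, the value published three times is $S_1$ with probability $1/3$. The two values published twice share the remaining $2/3$ equally. ■

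### 4.2 $l$-Dichotomy of C-suppression

**Theorem 2 (Safety of C-suppression)** For every violating profile $F$ and feasible policy $\rho$, C-suppression is $\rho$-safe at $F$. With the basic policy, it satisfies $l$-dichotomy under every symmetric prior. ■

*Proof:* The output is eligible by Lemma 1. Take a symmetric prior concentrated on $F$, and put $V_i=S_{\sigma(i)}$. The ranking is uniform and independent of $\sigma$. So for each fixed $\sigma$ the ordering $V=(V_1,\dots,V_m)$ is uniform, and therefore $V$ is independent of $\sigma$.

Condition on $V$, and let $v=V_i$. The rank of $v$ is $\sigma(i)$, so
$$\Pr\big(v\in\{S_1,\dots,S_k\}\mid V\big)=\Pr(\sigma(i)\le k)\le\rho_k.$$
The histogram $y$ is a function of $V$, so the same bound holds given $y$. By Property 1(2), it holds given $T_P$. □

## 5 Optimality of C-Suppression

### 5.1 All Symmetric Priors

Our main theorem places no restriction on the structure or running time of the competing algorithm.

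**Theorem 3 (Optimality of C-suppression)** Let $A$ be any algorithm that is $\rho$-safe at $F$. On every input with profile $F$, every output of positive probability has sorted histogram at most $Y$. In particular, $A$ always suppresses at least $n-|Y|$ records, the number suppressed by C-suppression. ■

*Proof:* Use the symmetric prior on $F$ with uniform QI values. It gives positive probability to every input with profile $F$. Condition on an output histogram $y$, and number the values so that $y_1\ge\dots\ge y_m$.

Fix $i$, and let $b$ be the number of ranks $r$ with $F_r\ge y_i$. Records are only deleted, so each of the values $1,\dots,i$ has rank at most $b$ in $T$.

Take $k$ with $\rho_k<1$, and let $Z$ count how many of these $i$ values have rank greater than $k$. Their ranks are distinct, so $Z\le\max(b-k,0)$. Safety and Property 1(1) give $E(Z\mid y)\ge i(1-\rho_k)>0$. Hence $b\ge k+i(1-\rho_k)$.

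This holds for all such $k$, and $b$ is an integer. So $b\ge r_i$, which means $y_i\le F_{r_i}=G_i$. Thus $y\le G$. Since $y$ is eligible, Lemma 1 gives $y\le Y$. □

C-suppression therefore maximizes every utility that increases with the sorted published frequencies.

**Corollary 1** Among algorithms that satisfy $l$-dichotomy under all symmetric priors, the minimum suppression on a violating profile $F$ is
$$X=F_1-F_l+\sum_{i=2}^{l-1}\max(F_i-c,0),$$
where $c$ is the trimming level of the vector (2). ■

*Proof:* We have $|G|=n-F_1+F_l$. The first $l$ entries of $G$ are at least $F_l$, so $c\ge F_l$ and only $F_2,\dots,F_{l-1}$ can be trimmed. Apply Theorems 2 and 3. □

In Example 1 the optimum is 9. The two deterministic algorithms of [1] give a lower bound of 6 and an upper bound of 10.

Exact symmetry can be relaxed. Call a prior *$\gamma$-biased*, for $\gamma\ge1$, if given the profile the probabilities of any two rankings differ by a factor of at most $\gamma$.

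**Corollary 2 (Biased Priors)** Let $\rho'_k=\rho_k/(\rho_k+\gamma(1-\rho_k))$. An algorithm meets the conditions of Definition 2 under all $\gamma$-biased priors on $F$ if and only if it is $\rho'$-safe at $F$. Such an algorithm exists exactly when $\rho'$ is feasible, and C-suppression with policy $\rho'$ is then optimal in the sense of Theorem 3. ■

*Proof:* The $\gamma$-biased priors are obtained from symmetric priors by reweighting the rankings with factors in $[1,\gamma]$. Reweighting raises the posterior $p$ of an event about the ranking to at most $\gamma p/(\gamma p+1-p)$. Equality holds for weight $\gamma$ on the event and weight 1 elsewhere. This quantity is at most $\rho_k$ exactly when $p\le\rho'_k$. □

### 5.2 A Single Prior

A publisher who knows the adversary's prior needs privacy under that prior alone. We now determine how much this can save. From here on, $X=n-|Y|$ refers to the basic policy. Put $\alpha_2=1$, and for $l\ge3$ put
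$$q=2\left\lfloor\frac{l-1}{2}\right\rfloor,\qquad\alpha_l=1+\frac{l-2}{l}\left(\frac{l+1}{2}-\frac1q\right).$$
Thus $\alpha_3=3/2$, $\alpha_4=2$, and $\alpha_l<(l+1)/2$ for all $l$.

**Theorem 4 (Value of Knowing the Prior)** Fix any prior. Let $A$ satisfy $l$-dichotomy under it, and let $X_A$ be the number of records that $A$ suppresses. Then

1. $E(X)\le\alpha_l\,E(X_A)$;
2. $E(X)\le E(X_A)+\sqrt{(l-1)\operatorname{Var}(X)}$.

For every $l$, some symmetric prior and some $A$ attain the ratio $\alpha_l$. ■

*Proof:* Condition on an output histogram $y$ of $A$, and number the values so that $y_1\ge\dots\ge y_m$. Let $J$ be the number given to $S_1$. Write
$$s=n-|y|,\qquad e_j=y_j-y_l\ \ (j<l),\qquad d=e_1.$$
By Property 1(1), $\Pr(J=j\mid y)\le1/l$ for each $j$. Hence $\Pr(J\ge l\mid y)\ge1/l$.

*Bounding $X$ when $J=j$.* The list $y$ with entry $j$ removed is at most $(F_2,\dots,F_m)$. Duplicate the $(l-1)$-th entry of each list. The second list becomes $G$. The first becomes a list $z\le G$. Up to order, $z$ is $y$ with $y_j$ replaced by $y_l$ if $j<l$, and by $y_{l-1}$ if $j\ge l$.

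If $j\ge l$, then $\max_i z_i\le y_1$ and $|z|\ge|y|+e_{l-1}$. So $z$ is eligible, and Lemma 1 gives
$$X\le s-e_{l-1}.\tag{3}$$

If $j<l$, cap $z$ at $c=y_1-\lceil e_j/2\rceil\ge y_l$. At most $l-2$ entries of $z$ exceed $y_l$, and each loses at most $\lceil e_j/2\rceil$. The capped vector has size at least
$$|y|-e_j-(l-2)\lceil e_j/2\rceil\ \ge\ ly_1-l\lceil e_j/2\rceil=lc.$$
It is therefore eligible, and Lemma 1 gives
$$X\le s+e_j+(l-2)\lceil d/2\rceil.\tag{4}$$

*Part 1.* Average (3) and (4). Each $j<l$ has weight at most $1/l$, and (3) has weight at least $1/l$. The terms $e_{l-1}$ cancel, leaving
$$E(X\mid y)\le s+\frac{l-2}{l}\,D,\qquad D=d+(l-1)\lceil d/2\rceil.\tag{5}$$
This settles $l=2$. For $l\ge3$, it suffices to show that $\Delta=(l+1)s/2-D$ is at least $s/q$.

Some $j\ge l$ has positive posterior. For an input with this $j$ we have $F_1\le y_l+s$, so
$$ly_1+s\le n<lF_1\le l(y_l+s).$$
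With $t=s-d$, this reads $s<lt$. In particular $t\ge1$. Note also that $q\ge\max(2,l-2)$. There are three cases.

- If $d$ is even, then $\Delta=(l+1)t/2>s/2\ge s/q$.
- If $d$ is odd and $t=1$, then $\Delta=1$. Here $s=d+1$ is even and less than $l$, so $s\le q$.
- If $d$ is odd and $t\ge2$, then $\Delta=1+(l+1)(t-1)/2$. So $q\Delta\ge(l-2)+(l+1)(t-1)\ge lt-1\ge s$.

Thus $E(X\mid y)\le\alpha_l s$. Averaging over $y$ proves Part 1.

*Part 2.* Let $W=\mathbf 1[J\ge l]/\Pr(J\ge l\mid y)$. Then $E(W\mid y)=1$ and $0\le W\le l$, so $\operatorname{Var}(W)\le l-1$. Since $X_A$ is a function of $y$, (3) and the Cauchy–Schwarz inequality give
$$E(X_A)=E(WX_A)\ge E(WX)=E(X)+\operatorname{Cov}(W,X)\ge E(X)-\sqrt{(l-1)\operatorname{Var}(X)}.$$

*Tightness.* For $l=2$, take $A$ to be C-suppression. For $l\ge3$, write $a^{\times k}$ for $k$ copies of $a$. Take constant QI and the symmetric prior with profiles
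$$F'=\big(2q,\ q^{\times(l-2)},\ 1^{\times q}\big),\qquad F''=\big(q+1,\ q^{\times(l-1)},\ 1^{\times(q-1)}\big),$$
of probabilities $(l-1)/l$ and $1/l$. Both have $n=(l+1)q$, and both are violating because $q<l$.

Let $A$ delete $q$ records of $S_1$. Its output profile is always $(q^{\times(l-1)},1^{\times q})$, which is eligible. By symmetry, each value of frequency $q$ has posterior $1/l$, and each value of frequency 1 has posterior $1/(lq)$. So $A$ satisfies $l$-dichotomy, with $X_A=q$.

On $F''$ we have $X=1$. On $F'$ we have $G=(q^{\times(l-2)},1^{\times(q+1)})$, whose trimming level is $q/2$, so $X=(l+2)q/2-1$. Therefore
$$E(X)=\frac{(l-1)(l+2)q}{2l}-\frac{l-2}{l}=\alpha_l\,q.\qquad\square$$

By Theorem 3, no algorithm that is private under all symmetric priors has a better worst-case ratio than $\alpha_l$.

### 5.3 Computing the Optimum for a Single Prior

Suppose the prior is listed as $N$ *cases*. Case $a$ consists of a histogram $x^a$ and the identity of $S_1$, and has rational probability $\pi_a>0$. A *team* is a set $Q$ of $l$ cases whose values $S_1$ are distinct. Put $y^Q=\operatorname{trim}(\min_{a\in Q}x^a)$, and consider
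$$\min\ \sum_Q\lambda_Q\big(n-|y^Q|\big)\quad\text{subject to}\quad\sum_{Q\ni a}\lambda_Q=l\pi_a\ \text{ for all }a,\qquad\lambda\ge0.\tag{6}$$

**Theorem 5 (Optimum for a Listed Prior)** $l$-dichotomy is achievable under the prior exactly when (6) is feasible. The value of (6) is then the least expected suppression over all algorithms. It is computable in polynomial time for fixed $l$. For general priors with $l$ part of the input, computing it is NP-hard. ■

*Proof:* Let $\lambda$ be feasible. In case $a$, choose a team $Q\ni a$ with probability $\lambda_Q/(l\pi_a)$, and publish uniformly random records with histogram $y^Q$. Each pair $(a,Q)$ with $a\in Q$ has probability $\lambda_Q/l$. Given $Q$, therefore, $S_1$ is uniform on $l$ values. Averaging and Property 1(2) give S-Ambiguity. The expected suppression is the objective of (6).

Conversely, condition on an output histogram $y$ of any solution. Divide $[0,1)$ into half-open intervals of lengths $\Pr(a\mid y)$, placing cases with the same $S_1$ next to each other. Following [13], draw $U$ uniformly from $[0,1/l)$ and select the cases containing the points $U+i/l$, $0\le i<l$.

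Each block with a common $S_1$ has length at most $1/l$. So the selected cases form a team $Q$, and $\Pr(a\in Q\mid y)=l\Pr(a\mid y)$. Every selected case has $x^a\ge y$, so $y^Q\ge y$ by Lemma 1. The unconditional law of $Q$ is thus feasible for (6), at no greater cost. The program has at most $N^l$ variables, which gives the time bound.

For hardness we reduce from graph 3-colouring [16]. Take a graph with $\nu$ vertices, none isolated, and $l\ge2$ edges. The SA values are the edges and the (vertex, colour) pairs, so $m=l+3\nu$. Create one case for each edge $uv$ and each ordered pair of distinct colours $i,j$. In this case the value $uv$ has frequency $2m$, the values $(u,i)$ and $(v,j)$ have frequency 1, and all others have frequency 2. Then $n=4m-4$, so every case is violating. Make the $6l$ cases equally likely.

A team contains one case per edge. Its minimum has frequency 2 on all $l$ edges and at most 2 elsewhere, so it is eligible. Its size is $2m$ minus the number of (vertex, colour) pairs used. This is at most $2m-\nu$, with equality exactly when the team describes a proper colouring. The uniform distribution on teams is always feasible. If a proper colouring exists, its six colour permutations, each with weight $1/6$, are also feasible. Hence (6) has value $n-2m+\nu$ exactly when the graph is 3-colourable. □

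## 6 Analytical Study

The experiments of [1] use samples from a population and Zipf distributions. We treat both settings by calculation.

### 6.1 Sample based Publishing

Suppose the most common SA value of a population has probability at least $1/l+\delta$, where $\delta>0$. The adversary may know the population probabilities but regards their names as uniformly permuted. The table consists of $n$ independent draws, conditioned on being violating. This prior is symmetric. Under it, C-suppression is asymptotically optimal even among algorithms designed for this prior alone.

**Corollary 3 (Sampled Tables)** Every algorithm $A$ that satisfies $l$-dichotomy under this prior has
$$E(X_A)\ge\left(1-\sqrt{\frac{2l^3}{\delta^2n}}\right)E(X).\qquad\blacksquare$$

*Proof:* The claim is trivial if $n<1/(2\delta^2)$. Otherwise Chebyshev's inequality shows that the unconditioned sample is violating with probability at least $1-1/(4\delta^2n)\ge1/2$.

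Define $X=n-|\operatorname{trim}(G)|$ through (2) for all tables. Deleting a record lowers at most two entries of $G$, each by one. By Lemma 1, it lowers $|\operatorname{trim}(G)|$ by an amount in $[0,2l]$. Replacing a record therefore changes $X$ by at most $2l$.

By the Efron–Stein inequality, a function of $n$ independent variables that changes by at most $C$ in each variable has variance at most $nC^2/4$ [14]. So $\operatorname{Var}(X)\le l^2n$ before conditioning, and $\operatorname{Var}(X)\le2l^2n$ after it.

Finally, $X\ge F_1-F_l\ge F_1-n/l$, and conditioning on $F_1>n/l$ does not lower $E(F_1)$. Hence $E(X)\ge\delta n$. Apply Theorem 4(2). □

### 6.2 Zipf Distributions

Take the default Zipf frequencies of [1], rounded down: $F_i=\lfloor1000/i\rfloor$ with $m=20$ and $n=3590$. For $l=6$ this profile meets the conditions of Theorem 1. In particular, (b) reads $3012\le3090$ and (c) reads $663>3590/6$.

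Table 2 compares C-suppression with the Safe D-suppression of [1], which lowers $S_1,\dots,S_l$ to the level $F_l$. By Theorem 3, the last row is the minimum compatible with privacy under all symmetric priors.

**Table 2. Records suppressed on the Zipf table**

| $l$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Safe D-suppression | 1083 | 1283 | 1453 | 1716 | 1927 |
| C-suppression | 750 | 800 | 883 | 1082 | 1296 |

## 7 Conclusions

When privacy is required under all symmetric priors, a skewed table has a unique largest publishable profile, and C-suppression attains it. This holds for $l$-dichotomy and for every feasible policy on the top ranks. For $l$-dichotomy, knowing the adversary's prior saves a factor of exactly $\alpha_l$ in the worst case. It saves nothing for $l=2$, and only a vanishing fraction on large samples from a skewed population.

As in [1], the guarantees concern the ranks of the sensitive values. Individuals in $T_P$ must still be protected by a subsequent anonymization. We leave open the complexity of the single-prior problem when the prior is symmetric and $l$ is part of the input.

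## Appendix

**Proof of Theorem 1.** We find three output profiles, each leaving at most $l$ candidates for $S_1$. S-Ambiguity then imposes three equations on the prior, and they are inconsistent.

Put $b=F_2$. For $t\in\{b-1,b,b+1\}$, let $\pi_t$ be the prior probability of the profile
$$F^t=(F_1+b-t,\ t,\ F_3,\dots,F_m).$$
Conditions (b) and (c) give $F_1>n/l+3\ge b+5$. Together with (a), this shows that each $F^t$ is sorted and violating. By assumption $\pi_b>0$.

For $b-1\le v<u\le b+1$, consider the output profile $w=(u,v,F_3,\dots,F_m)$. By (a), $u>v>F_3$ and $w_l>w_{l+1}$.

*STEP-2 deletes nothing in a run that ends with $w$.* The size $|w|$ is within one of $n-F_1+b$. By (b), $w$ is eligible, and so is every table obtained from it by adding one record. In each of these tables the $l$-th frequency is at least $F_l-1$, and at least $F_1-b-2$ records are suppressed. By (c), all of them meet the stopping conditions. If STEP-2 had deleted anything, it would therefore have stopped before its last deletion.

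*$S_1$ is among the first $l$ values of $w$.* Otherwise $S_1$ was lowered below $w_l$, while the input had $l+1$ values of frequency at least $w_l$. This is impossible, since STEP-1 never goes below the $(l+1)$-th frequency of the input.

Now assume S-Ambiguity. In every output with profile $w$, each of the first $l$ values must have posterior exactly $1/l$. So the following two events are equally likely.

- The output profile is $w$ and $S_1$ keeps $u$ records. This happens exactly when the input profile is $F^v$ and STEP-1 chooses $h=1$ and level $u$. Its probability is $A_v/l$, where $A_v=\pi_v/(F_1+b-2v+1)$.
- The output profile is $w$ and $S_1$ keeps $v$ records. This happens exactly when the input profile is $F^u$ and STEP-1 chooses $h=2$ and level $v$. Its probability is $B_u/l$, where $B_u=\pi_u/(u-F_3+1)$.

Thus $A_v=B_u$ for all three pairs $v<u$, and so
$$A_b=B_{b+1}=A_{b-1}=B_b.$$
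Since $\pi_b>0$, this gives $F_1-F_2+1=F_2-F_3+1$, contradicting (d). □

**Proof of Lemma 2.** We use two standard facts [12].

- *Hall's theorem, fractional form.* Suppose sources with given masses are joined to sinks of capacity 1. All the mass can be sent if every set of sources has total mass at most its number of neighbours.
- *The Birkhoff–von Neumann theorem.* Every doubly stochastic matrix is a convex combination of permutation matrices.

Both have polynomial-time constructions for rational data.

For each position $i$ and each $k$ with $\rho_k>\rho_{k-1}$, create a source $(i,k)$ of mass $\rho_k-\rho_{k-1}$. The sinks are the ranks $1,\dots,m$, and $(i,k)$ is joined to the interval $[k,r_i]$. This interval is nonempty, because $\rho_{k-1}<1$ implies $r_i\ge k$ by (1).

The neighbourhood of any set of sources splits into maximal intervals, and each source's interval lies inside one of them. So it suffices to check, for each interval $[a,b]$ of ranks, the sources whose intervals lie inside it.

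The positions with $r_i\le b$ form an initial segment $1,\dots,i_0$. The sources in question therefore have total mass $i_0(1-\rho_{a-1})$. If this is positive, (1) gives
$$i_0(1-\rho_{a-1})\le r_{i_0}-(a-1)\le b-a+1.$$
Hence all the mass can be sent.

Let $P_{ir}$ be the mass sent to rank $r$ from the sources of position $i$. Every row of $P$ sums to 1 and every column to at most 1, so $P$ is doubly stochastic. Also $P_{ir}=0$ for $r>r_i$. Only sources $(i,k')$ with $k'\le k$ reach the ranks $1,\dots,k$, so $\sum_{r\le k}P_{ir}\le\rho_k$.

The Birkhoff–von Neumann theorem now gives a random permutation with $\Pr(\sigma(i)=r)=P_{ir}$, which has both required properties. □
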